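# What Exhaustive Experimentation Leaves Undetermined

Claude

*Autonomous unpublished manuscript*

Eberhardt (2013) gave two causal models that differ by an arrow and agree on every experiment. I ask which sets of causal structures can survive all experiments when confounding is unrestricted and faithfulness is not assumed. For the case in which the experiments settle the causal order, I give a complete answer. Experiments can establish that some arrow in a given set is present, without establishing anything more specific, exactly when the arrows are connected by overlap in that order. Every conjunction of such conclusions can occur, even when all independence tests point to a simple chain. I also characterize the structures for which such appearances can be trusted, and the sets of causal orders that experiments can leave open.

**1. Introduction.** A theory of causal discovery should say what a given kind of evidence leaves open. For passive observation, under the assumptions of causal Markov, faithfulness, acyclicity and causal sufficiency, the answer is familiar: the surviving structures are those that share their adjacencies and unshielded colliders (Verma and Pearl 1990). At the other extreme lies exhaustive experimentation, in which every subset of the observed variables is set to every combination of values. If all the experimental distributions are faithful, the arrows among the observed variables are determined, even in the presence of confounders.

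Without faithfulness they are not. Eberhardt (2013, sec. 3) describes a confounded chain $x\to y\to z$, called PM2, and a model PM3 with the additional arrow $x\to z$, which agree on all experiments on the three variables. There is an obvious reply to this example: the extra arrow is idle, so delete it. As a general policy, the reply presupposes that the surviving structures have a least member, consisting of the arrows that interventions reveal. To assess it, one needs a counterpart to Verma and Pearl's theorem. *Which sets of structures can be exactly the survivors of exhaustive experimentation?*

Let $x_1,\dots,x_n$ be the observed variables, each with finitely many values and at least two. I often refer to them by their indices. A *structure* is a directed acyclic graph on these variables, identified with its set of arrows. A *model* on a structure $G$ consists of a finite-valued latent variable $u$ and equations $x_j=f_j(x,u)$, where $f_j$ depends on $x$ only through the parents of $j$ in $G$. All noise and all confounders are collected in $u$, so confounding is unrestricted.

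For an assignment $v$ of values to all observed variables, write $f_j(v)$ for the random variable $f_j(v,u)$, and $f(v)$ for the vector of these. For a set $S$ of variables, put

$$Q_S(v)=P\big(f_j(v)=v_j\text{ for all }j\in S\big).$$

This is the probability that the variables in $S$ take their values in $v$ when all the others are surgically set to theirs. The array $Q$ thus records the passive observational distribution and the result of every experiment. I call it the *profile* of the model. A structure *fits* $Q$ if some model on it has profile $Q$, and the *experimental class* of $Q$ is the set of all structures that fit it. Adding arrows to a structure preserves fit, as long as no cycle is created.

The *direct-cause graph* of $Q$ has the arrow $i\to j$, for $i\ne j$, when $Q_{\{j\}}(v)$ depends on $v_i$. This is Woodward's (2003) criterion, applied to the observed variables. Every structure that fits $Q$ contains its direct-cause graph.

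I also need a strong sense in which results can look like those of a structure. A profile *mimics* $G$ if it satisfies exactly those polynomial equations with rational coefficients that hold for the profiles of all models on $G$ with the same value sets. Such a profile is strictly positive, and its direct-cause graph is $G$. In each experiment that randomizes its targets uniformly and independently, the independence relations are exactly those given by d-separation in the manipulated, fully confounded version of $G$ (see Meek 1995 for the completeness of d-separation). The invariances across experiments are also exactly those that $G$ predicts.

**2. Disjunctive Underdetermination.** It is known that a structure can fail to fit for reasons that no independence test detects. Latent variable models impose inequalities on experimental distributions (Balke and Pearl 1997; Kang and Tian 2006), and Lauand, Bekele, and Wolfe (2024) have determined for which three-variable structures quantum systems can violate them. For a classical example, let $u$ be a fair bit and put $x_2=u$ and $x_3=u+x_1x_2$. (Arithmetic on bits is always modulo 2.) This is the box of Popescu and Rohrlich (1994), placed on Eberhardt's three variables. When $x_1$ and $x_2$ are set, $x_3$ is a fair bit, so $x_1$ is not a direct cause of $x_3$. Yet the chain does not fit (app. B). PM3 has a hidden arrow that one can do without, while this model has a hidden arrow that is needed.

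With four variables, a hidden arrow can be needed although no particular one is. Let $u_0,u_1,u_2$ be independent latent fair bits, let $x_1$ be a further independent fair bit, and let $x_2=u_{x_1}$. Compare two ways to continue:

$$\begin{aligned}
\text{Model I:}\quad &x_3=u_2+x_1x_2, && x_4=u_{x_3}+u_2;\\
\text{Model II:}\quad &x_3=u_2, && x_4=u_{x_3}+u_2+x_2x_3.
\end{aligned}$$

Model I adds $1\to3$ to the chain, and model II adds $2\to4$. In both, the triple $(f_2(v),f_3(v),f_4(v))$ is uniform if $v_1\ne v_3$, and is uniform subject to having sum $v_1v_2$ if $v_1=v_3$. So they have the same profile.

For binary variables the profile determines the distribution of $f(v)$, by inclusion and exclusion. Any model with this profile therefore satisfies $f_2+f_3+f_4=st$ at $v=(s,t,s,0)$. If it lacks both extra arrows, then at these assignments $f_2$ and $f_4$ do not depend on $t$, and $f_3$ does not depend on $s$. Adding the four equations gives $0=1$. Hence the experiments establish "$1\to3$ or $2\to4$" and establish neither disjunct.

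There are related findings in quantum foundations. Correlations can require cooperation among some parties without singling out which (Liang et al. 2014), and different patterns of communication can generate the same nonsignaling correlations (Chaves, Cavalcanti, and Aolita 2017). A variable can also affect a set of variables without affecting any member (Vilasini and Colbeck 2022; Grothus and Vilasini 2024). For arbitrary latent variable structures under exhaustive experimentation, the strongest result I know is that of Ansanelli, Wolfe, and Spekkens (2024), who determine when one structure can reproduce all the data that another can. That is a comparison of two structures over all data sets. The present question concerns all the structures that fit one data set, and as far as I know it has not been answered.

Suppose that the experiments settle the causal order as $x_1,\dots,x_n$, as they do for PM2 and PM3. Equivalently, every fitting structure contains the *chain* $C$ with arrows $i\to i+1$, since a structure lacking one of these would allow two neighbors to be exchanged. What remains to be learned concerns the *shortcuts*, the arrows $i\to k$ with $k\ge i+2$. Two shortcuts $i\to k$ and $i'\to k'$ *overlap* if

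$$\max(i,i')<\min(k,k').$$

A nonempty set of shortcuts is *linked* if any two of its members are joined by a sequence of members in which consecutive terms overlap. The main result is this (app. A, theorem 1):

> A set of structures containing the chain is an experimental class if and only if it is defined by a list of conditions of the form "at least one arrow in $M$ is present," with each $M$ linked. Every such class belongs to a profile that mimics the bare chain.

One half of this result limits the ignorance that experiments can leave. The shortcuts $1\to3$ and $3\to5$ do not overlap. So if the experiments establish that one or the other is present, they establish of a particular one that it is present. This holds for all finite value sets, with no parametric assumption.

The other half says that there are no further limits. For example, experiments can establish "$1\to3$ or $2\to4$ or $3\to5$" and nothing more about the shortcuts. Each of the following also occurs for a profile that mimics the chain, for every $n\ge4$.

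(i) The chain does not fit, but the chain together with *any one* shortcut does. The set of all shortcuts is linked, since $1\to n$ overlaps every other.

(ii) Among the structures that contain the chain and lack $1\to n$, those that fit form any prescribed family closed under adding the remaining shortcuts. Such a family is defined by disjunctions of shortcuts, and each becomes linked when $1\to n$ is added to it.

(iii) There are $\binom{m}{\lfloor m/2\rfloor}$ minimal fitting structures, all equally sparse, where $m=\lfloor(n-1)^2/4\rfloor$. The $m$ shortcuts that pass over a middle variable overlap pairwise, so one can require that at least $\lfloor m/2\rfloor$ of them be present.

Is the chain peculiar in this respect? Call a structure *nested* if, of any two variables, one has all the parents of the other. These structures are the interval orders (Fishburn 1985): the variables can be assigned intervals of time so that $i\to j$ exactly when the interval of $i$ ends before that of $j$ begins. I show that a structure fits every profile that mimics it if and only if it is nested (app. B, theorem 2). For every other structure, appearances can mislead already with binary variables.

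Finally, experiments need not settle the order. The work of Vilasini and Colbeck (2022) shows that they can support conclusions of the form "$x_i$ precedes at least one member of $S$." It turns out that the sets of orders that exhaustive experimentation can leave open are exactly the nonempty sets defined by such conditions (app. C, theorem 3). Inequality constraints can say a great deal about arrows, but they add nothing about order.

**3. Interventionism and Minimality.** Eberhardt argued that the interventionist definition of a direct cause can miss an arrow that is there. Deleting idle arrows answers him only if what remains can account for the experiments. In case (i) it cannot. The definition returns the chain, every independence test agrees, and no assignment of mechanisms and confounders to the chain reproduces the results. The objection can be stated entirely in terms of interventions on the variables under consideration, so relativizing the definition to those variables does not remove it. Wood and Spekkens (2015) drew a similar lesson about independence-based discovery from Bell's theorem.

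One might try to repair the definition by an appeal to minimality. When the Markov condition holds for the variables considered and suitable interventions exist, minimality recovers Woodward's definition (Gebharter and Schurz 2014). With latent confounding the two come apart, and case (i) defeats the natural repairs. If a direct cause is an arrow found in every minimal fitting structure, we get the chain, which is refuted. If it is an arrow found in some minimal fitting structure, every variable directly causes every later one. If we prefer the sparsest fitting structure, all the shortcuts tie. Nor would it help to record each variable's natural value just before overriding it, because the rival models constructed in appendix A agree on the whole distribution of $f(v)$.

These results concern what is possible. The general construction uses large value sets and a confounder of many variables. Its models are unfaithful and finely tuned, as they must be, although their profiles have positive measure among those that satisfy the equations of the chain. I have also not characterized the experimental classes in which both the order and the arrows remain open. But once the order is settled, the account is complete: what experiments establish about the shortcuts is a conjunction of linked disjunctions, and it can be any such conjunction. A choice among the disjuncts has to come from assumptions about the mechanisms or the confounders, or from evidence of another kind.

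## Appendix A

Let $K$ be the structure with all arrows $i\to k$, $i<k$. By acyclicity, every structure containing $C$ is contained in $K$. For fixed value sets, let $\mathcal P(G)$ be the set of profiles that $G$ fits. It is the convex hull of the finitely many profiles of models on $G$ with constant $u$, and so is a compact convex polytope.

**Lemma 1:** Let $Q$ be a profile in the affine hull of $\mathcal P(G_0)$. Let $\mathcal F$ be a nonempty set of structures that contain $G_0$ and fit $Q$, and let $\mathcal H$ be a set of structures that do not fit $Q$. Then the profiles that mimic $G_0$, are fit by every member of $\mathcal F$, and are fit by no member of $\mathcal H$ have positive measure in that affine hull.

**Proof:** Consider $(1-\varepsilon)Q+\varepsilon Q'$, with $Q'$ ranging over the relative interior of $\mathcal P(G_0)$. For fixed $0<\varepsilon<1$ these points form a nonempty open subset of the affine hull. By convexity, every member of $\mathcal F$ fits them. For small $\varepsilon$, no member of $\mathcal H$ does, because the finitely many polytopes involved are compact. A polynomial that vanishes on $\mathcal P(G_0)$ vanishes on its affine hull. Each of the countably many other rational polynomials vanishes only on a null subset of the hull. So almost all the points mimic $G_0$. QED

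**Theorem 1:** For a set $\mathcal F$ of structures containing $C$, the following are equivalent.

(a) $\mathcal F$ is the experimental class of a profile, for some finite value sets.

(b) There are linked sets $M_1,\dots,M_r$, with $r\ge0$, such that
$$\mathcal F=\{G: C\subseteq G\subseteq K\text{ and }G\cap M_t\ne\emptyset\text{ for all }t\}.$$

(c) $\mathcal F$ is the experimental class of a profile that mimics $C$, for some finite value sets.

**Proof:** Clearly (c) implies (a).

***From (a) to (b).*** Let $\mathcal F$ be the class of $Q$. It is nonempty and closed under adding shortcuts, so it contains $K$. Let $M_1,\dots,M_r$ be the minimal sets $M$ of shortcuts such that $K\setminus M$ does not fit $Q$. They are nonempty, and they define $\mathcal F$ as in (b). It remains to show that they are linked.

Suppose that one of them, $M$, is not. Then the union of the open real intervals $(i,k)$, for $i\to k$ in $M$, is disconnected. Let $j$ be the right endpoint of its first component. Then $M$ splits into nonempty sets $M'$ and $M''$, where the arrows of $M'$ end at or before $j$ and those of $M''$ start at or after $j$. By minimality, there are models $(f,u)$ on $K\setminus M'$ and $(g,u')$ on $K\setminus M''$ with profile $Q$. I glue them along a common marginal, in the manner of Vorob'ev (1962).

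For each assignment $p$ to the variables $1,\dots,j-1$, define

$$T_p(u)=\big(\{l<j:f_l(p,u)=p_l\},\ f_j(p,u)\big),$$

and define $T'_p(u')$ likewise from $g$. For $S\subseteq\{1,\dots,j-1\}$, the probability that the first entry contains $S$ and the second equals $y$ is $Q_{S\cup\{j\}}(v)$, where $v$ is any extension of $(p,y)$. This holds in both models. By inclusion and exclusion, $T_p(u)$ and $T'_p(u')$ have the same distribution.

Draw $u$. Then, for each $p$, draw $u'_p$ from the distribution of $u'$ conditional on $T'_p(u')$ having the value $T_p(u)$. Each $u'_p$ is distributed like $u'$. Take $u$ together with all the $u'_p$ as the new latent variable, and set

$$F_l(v)=\begin{cases}f_l(v,u)&\text{if }l\le j,\\ g_l(v,u'_p),\text{ where }p=(v_1,\dots,v_{j-1}),&\text{if }l>j.\end{cases}$$

This is a model on $K\setminus M$, because $M$ has no arrow from a variable before $j$ to one after $j$. Since $T'_p(u'_p)=T_p(u)$, for every $l$ we have $F_l(v)=v_l$ exactly when $g_l(v,u'_p)=v_l$. So the new model has profile $Q$, contrary to the choice of $M$.

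***From (b) to (c).*** The construction uses the contradictory parity equations of Tseitin (1968), small parts of which look consistent on a well-connected graph (compare Grigoriev 2001). The task is to distribute the equations among the variables so that any one arrow of $M_t$ can conceal the contradiction, while the absence of all of them exposes it.

*Step 1: An auxiliary graph.* For a linked set $M$, I build an undirected graph $\Gamma_M$. Its vertices and edges are called *items*, and each item has a *host* among the variables $2,\dots,n$.

For each arrow $e=(i\to k)$ in $M$, take a clique $\Gamma_e$ with $2n|M|$ vertices. Its vertices have host $k$, and its edges have host $i+1$.

Next take each pair of distinct overlapping arrows $e=(i\to k)$ and $e'=(i'\to k')$ in $M$, named so that $i\le i'$. Overlap gives $i'\le k-1$. Join $\Gamma_e$ to $\Gamma_{e'}$ by $n$ edges, called *bridges*. Their host is $i'+1$ if $i'<k-1$, and is $i+1$ if $i'=k-1$. The cliques are large enough that all bridges can be given distinct endpoints, with a vertex $c_e$ in each $\Gamma_e$ that lies on no bridge.

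Call a bridge *foreign* at an endpoint if its host differs from that of the clique edges at that endpoint. The graph has three properties.

(P1) Every edge has a smaller host than each of its endpoints.

(P2) If a bridge with host $j$ is foreign at a vertex of the clique for $i\to k$, then $j-1$ is not a parent of $i+1$ in $K\setminus M$.

(P3) The graph remains connected when fewer than $n$ items are deleted, where deleting a vertex also removes its edges.

For clique edges, (P1) is immediate. For bridges, consider the two cases of the definition.

If $i'<k-1$, the host $i'+1$ is smaller than $k$ and $k'$. The bridge can be foreign only in $\Gamma_e$, and only if $i'\ge i+1$. Then $i'$ is not a parent of $i+1$.

If $i'=k-1$, the host $i+1$ is smaller than $k=i'+1<k'$. The bridge is foreign only in $\Gamma_{e'}$. There (P2) requires that $i$ not be a parent of $i'+1=k$, which holds because $i\to k$ is in $M$.

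For (P3), any two vertices of a clique are joined by at least $n$ paths that share no items other than their ends. Also, of the $n$ bridges between two cliques, at least one survives together with its endpoints. Since $M$ is linked, the remaining graph is connected.

Give each vertex $w$ a bit $q(w)$, with $\sum_w q(w)=1$. Let $E(w)$ be the set of edges at $w$. For a labeling $\xi$ of the edges by bits, the *equation at $w$* is

$$\sum_{a\in E(w)}\xi(a)=q(w).$$

On a connected graph, such a system is solvable exactly when its right-hand sides sum to 0. Necessity holds because every edge occurs twice. For sufficiency, pair off the vertices with right-hand side 1 and add up the indicators of paths joining the pairs.

Let $\Gamma$ be the disjoint union of $\Gamma_{M_1},\dots,\Gamma_{M_r}$.

*Step 2: Values and mechanisms.* All variables get the same value set. It consists of the symbols 0 and 1, the items of $\Gamma$, and the labelings of each set $E(w)$, all treated as distinct objects. An assignment $v$ *selects* an item with host $j$ if $v_{j-1}$ is that item. It selects at most one item per host, and so fewer than $n$ in all.

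For an edge $a$ with endpoint $w$, define the assignment $v^{a,w}$ as follows. It selects $a$ and $w$. If a bridge is foreign at $w$, it also selects that bridge, which may be $a$ itself. All its other coordinates are 0. This is well defined, because distinct items on this list have distinct hosts.

For an edge $a$ with host $j$ and endpoints $w,w'$, choose an injection $\kappa_a$ from bits to values whose range contains both $v_j^{a,w}$ and $v_j^{a,w'}$.

Each labeling $\xi$ of the edges of $\Gamma$ now defines a deterministic model on $C$:

$$f_j^\xi(v)=\begin{cases}
\kappa_a(\xi(a))&\text{if $v$ selects an edge $a$ with host $j$},\\
\xi|_{E(w)}&\text{if $v$ selects a vertex $w$ with host $j$},\\
0&\text{otherwise.}
\end{cases}$$

For a given $v$, let $W$ be the set of selected vertices. Let $R$ be the set of edges that are selected or have an endpoint in $W$. The vector $f^\xi(v)$ depends on $\xi$ only through $\xi|_R$. Let $\lambda_v$ be its distribution when $\xi|_R$ is uniform over the labelings of $R$ that satisfy the equations at $W$. (Step 3 shows that there are such labelings.) Define $Q_S(v)$ as the $\lambda_v$-probability of agreement with $v$ on $S$.

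*Step 3: Every $G\in\mathcal F$ fits $Q$.* For each $t$, choose an arrow $e_t$ in $G\cap M_t$, and let $c_t$ be the vertex $c_{e_t}$ of $\Gamma_{M_t}$. Obtain the *modified equations* by reversing the right-hand sides at $c_1,\dots,c_r$. They are solvable. Let the latent variable be a uniformly chosen solution $\xi$.

Use the mechanisms $f^\xi$, with one exception. Suppose $v$ selects $c_t$, where $e_t=(i\to k)$. Then variable $k$ reports $\xi|_{E(c_t)}$ with one label reversed: that of the first edge in $E(c_t)$, in some fixed order, that differs from $v_i$. The exception needs only the arrow $e_t$, so this is a model $f$ on $G$. I claim that $f(v)$ has distribution $\lambda_v$ for every $v$.

First, $\xi|_R$ is uniform over the labelings $\eta$ of $R$ that satisfy the modified equations at $W$. To see this, substitute such an $\eta$ into the modified equations. In each $\Gamma_{M_t}$, the resulting right-hand sides still sum to 0, and they vanish on $W$. What remains is a parity system on the graph obtained by deleting the selected items, which is connected by (P3). So $\eta$ extends to a solution. The number of extensions is the number of solutions of the homogeneous system, which does not depend on $\eta$.

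Second, suppose $c_t$ is selected, and let $a$ be the edge whose label it reverses. This is a clique edge with host $i+1$, and it is not selected, because $a\ne v_i$. Its other endpoint has the same host as $c_t$, so that endpoint is not selected either. No other variable therefore reports the label of $a$.

It follows that $f(v)=f^{\xi'}(v)$, where $\xi'$ is $\xi$ with this label reversed for each selected $c_t$. The edges concerned depend only on $v$. Reversing their labels is a bijection from the labelings of $R$ that satisfy the modified equations at $W$ to those that satisfy the original ones. This proves the claim. Since $K\in\mathcal F$, it also shows that $Q$ is a profile.

*Step 4: No $K\setminus M_t$ fits $Q$.* Write $M=M_t$, and suppose that $g$ is a model on $K\setminus M$ with profile $Q$. All items in this step belong to $\Gamma_M$.

Let $w$ be a vertex of the clique for $i\to k$. The assignments $v^{a,w}$, for $a\in E(w)$, differ only in coordinate $i$, and $i$ is not a parent of $k$. So the random variable

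$$\beta_w=g_k(v^{a,w})$$

does not depend on $a$. Its distribution is determined by $Q_{\{k\}}$, and so is the same as in the models of step 3. Hence $\beta_w$ is almost surely a labeling of $E(w)$ that satisfies the equation at $w$.

Now let $a$ be an edge with host $j$, and let $w$ be either endpoint. On the parents of $j$, the assignment $v^{a,w}$ has the value $a$ at $j-1$ and 0 elsewhere. Indeed, the coordinate that selects $w$ is at least $j$, by (P1). And if a foreign bridge other than $a$ is selected, then $a$ is a clique edge, so by (P2) the coordinate that selects the bridge is not a parent of $j$. Thus $g_j(v^{a,w})$ is the same random variable for both endpoints. By $Q_{\{j\}}$, it lies almost surely in the range of $\kappa_a$. Write it as $\kappa_a(\alpha_a)$.

Fix $a$ and $w$, with hosts $j<k$, and put $v=v^{a,w}$. By the choice of $\kappa_a$, there is a bit $z$ with $v_j=\kappa_a(z)$. Consider the events

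$$X=\{\alpha_a=z\}=\{g_j(v)=v_j\},\qquad Y=\{\beta_w(a)=z\}.$$

Neither $g_j$ nor $g_k$ depends on $v_k$. So $P(X)=Q_{\{j\}}(v)$, while $P(Y)$ and $P(X\cap Y)$ are obtained by summing $Q_{\{k\}}$ and $Q_{\{j,k\}}$ over the values of $v_k$ that are labelings of $E(w)$ giving $a$ the label $z$. All three probabilities are therefore the same as in the models of step 3. Under $\lambda_v$ the two events coincide. Hence $P(X)=P(Y)=P(X\cap Y)$, and since $\alpha_a$ and $\beta_w(a)$ are bits, they are almost surely equal.

Every edge has two endpoints, so almost surely

$$1=\sum_w q(w)=\sum_w\sum_{a\in E(w)}\beta_w(a)=\sum_a(\alpha_a+\alpha_a)=0.$$

This is a contradiction. Every structure between $C$ and $K$ that is not in $\mathcal F$ is contained in some $K\setminus M_t$, so none of these fits $Q$.

*Step 5: $Q$ lies in the affine hull of $\mathcal P(C)$.* This is an instance of the representation of nonsignaling distributions by signed weights (Abramsky and Brandenburger 2011), and here the weights can be written down. Let $\Gamma_{M_t}$ have $N_t$ edges. For a labeling $\xi$ of them, put

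$$\omega_t(\xi)=2^{-N_t}\sum_{|U|<n}(-1)^{d(U,\xi)},$$

where $U$ ranges over sets of vertices of $\Gamma_{M_t}$, and $d(U,\xi)$ counts the vertices in $U$ whose equations $\xi$ violates.

Fix $v$, let $W_t$ and $R_t$ be the parts of $W$ and $R$ in $\Gamma_{M_t}$, and sum $\omega_t$ over the labels outside $R_t$. The term for $U$ cancels unless every edge with exactly one endpoint in $U$ lies in $R_t$. By (P3), such a $U$ contains all or none of the unselected vertices. There are more than $n$ of those, so $U\subseteq W_t$. Conversely, every $U\subseteq W_t$ occurs in the sum, and its term depends only on the labels in $R_t$. The marginal is therefore

$$2^{-|R_t|}\sum_{U\subseteq W_t}(-1)^{d(U,\xi)}.$$

This equals $2^{|W_t|-|R_t|}$ if all equations at $W_t$ hold, and 0 otherwise. Taking a $v$ that selects nothing shows that the weights sum to 1. So for every $v$ the marginal is the uniform distribution on the labelings of $R_t$ that satisfy the equations at $W_t$. Consequently $Q$ is the affine combination of the profiles of the chain models $f^\xi$ with weights $\prod_t\omega_t$.

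By lemma 1, some profile that mimics $C$ is fit by every member of $\mathcal F$ and by no other structure between $C$ and $K$. Its direct-cause graph is $C$, so every structure that fits it lies between $C$ and $K$. Its experimental class is thus exactly $\mathcal F$. QED

## Appendix B

For $i\notin S$, consider the condition

$$Q_S(v)=\sum_y Q_{S\cup\{i\}}(v[i:=y])\quad\text{for all }v,\tag{1}$$

where $v[i:=y]$ is $v$ with coordinate $i$ replaced by $y$. It holds in every model in which $i$ has no child in $S$, as one sees by splitting according to the value of $f_i(v)$. It implies that $Q_S(v)$ does not depend on $v_i$.

**Lemma 2:** Let $G$ be nested, and let $Q$ be a profile that satisfies (1) whenever $i\notin S$ has no child in $S$ in $G$. Then $G$ fits $Q$.

**Proof:** Number the variables so that their parent sets increase under inclusion. This is a causal order for $G$, since if $i\to j$, then $i$ is a parent of $j$ and not of itself. By (1), for $S\subseteq\{1,\dots,j\}$ the value $Q_S(v)$ depends only on $v_1,\dots,v_j$.

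Suppose that $f_1,\dots,f_{j-1}$ have been constructed and reproduce $Q_S$ for all $S\subseteq\{1,\dots,j-1\}$. Let $\Pi$ be the parent set of $j$, and let $B=\{1,\dots,j-1\}\setminus\Pi$. All the mechanisms constructed so far depend on $v$ only through $\Pi$. For an assignment $p$ to $\Pi$, put

$$T_p=\big(\{l\in\Pi:f_l(p)=p_l\},\ (f_l(p))_{l\in B}\big).$$

For $A\subseteq\Pi$, an assignment $b$ to $B$, and a value $y$ of $x_j$, put

$$\mu_p(A,b,y)=\sum_{A\subseteq S\subseteq\Pi}(-1)^{|S\setminus A|}\,Q_{S\cup B\cup\{j\}}(p,b,y).$$

This number is nonnegative. For take any model $g$ with profile $Q$ and any $v$ extending $(p,b,y)$. Then $\mu_p(A,b,y)$ is the probability that the set of $l\le j$ with $g_l(v)=v_l$ is exactly $A\cup B\cup\{j\}$.

By (1) and the induction hypothesis, $\sum_y\mu_p(A,b,y)=P(T_p=(A,b))$. We can therefore enlarge the latent variable and draw $f_j(p)$, for each $p$, so that $(T_p,f_j(p))$ has distribution $\mu_p$. This reproduces $Q_{S\cup B\cup\{j\}}$ for every $S\subseteq\Pi$. Members of $B$ have no children among $1,\dots,j$, so they can be summed out by (1), both in $Q$ and in the model under construction. This gives the remaining subsets of $\{1,\dots,j\}$ that contain $j$, and completes the induction. QED

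**Theorem 2:** A structure $G$ fits every profile that mimics it if and only if $G$ is nested. If $G$ is not nested, there is a counterexample with binary variables.

**Proof:** A profile that mimics $G$ satisfies the instances of (1) required in lemma 2. This settles the nested case.

Otherwise there are variables $j$ and $k$, a parent $a$ of $j$ that is not a parent of $k$, and a parent $b$ of $k$ that is not a parent of $j$. By symmetry, assume that $j$ precedes $k$ in some causal order for $G$. Then $a\ne k$, and adding $a\to k$ creates no cycle. (The case $b=j$ is allowed.) Let $u$ be a fair bit, and let $Q$ be the profile of the binary model

$$f_j=u,\qquad f_k=u+v_av_b,$$

with all other mechanisms equal to 0. For bits $s,t$, let $Q^{st}$ be the profile of the model on $G$ that instead has $f_j=u+sv_a$ and $f_k=u+tv_b$. In all five models, $(f_j(v),f_k(v))$ is uniform subject to a prescribed sum. Checking the four values of $(v_a,v_b)$ gives

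$$Q=\tfrac12\big(Q^{00}+Q^{10}+Q^{01}-Q^{11}\big).$$

So $Q$ lies in the affine hull of $\mathcal P(G)$.

Since the variables are binary, a model $g$ on $G$ with profile $Q$ would satisfy $g_j(v)+g_k(v)=v_av_b$ almost surely for each $v$. Add these equations over the four values of $(v_a,v_b)$, holding the other coordinates fixed. The left side is 0, because $g_j$ ignores $v_b$ and $g_k$ ignores $v_a$. The right side is 1. So $G$ does not fit $Q$. Now apply lemma 1 with $G_0=G$, $\mathcal F=\{G\cup\{a\to k\}\}$ and $\mathcal H=\{G\}$. QED

## Appendix C

Call an ordering of the variables *admissible* for a profile if it is a causal order for some structure that fits the profile.

**Theorem 3:** A nonempty set of orderings is the set of admissible orderings of some profile if and only if it is defined by conditions of the form "$i$ precedes at least one member of $S$," with $i\notin S$.

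**Proof:** Given a profile $Q$, impose the condition for each pair $(i,S)$ for which (1) fails. In every fitting structure, $i$ then has a child in $S$. So every admissible ordering satisfies the conditions. Conversely, if an ordering satisfies them, lemma 2 applies to the complete structure with that ordering, and the ordering is admissible.

Now take any satisfiable list of conditions. If it is empty, constant mechanisms will do. Otherwise let each variable be a vector of bits, with one coordinate per condition. For an ordering that satisfies the list, define a model as follows. In the coordinate for $(i,S)$, variables outside $S$ output 0. Each member of $S$ except the last outputs its own independent latent fair bit. The last member outputs the sum of those latent bits and the corresponding coordinate of $x_i$. This respects the ordering, since $i$ precedes the last member of $S$.

In each coordinate, the outputs on $S$ are uniform subject to having the sum prescribed by $v_i$, and different coordinates are independent. So all orderings that satisfy the list yield the same profile $Q$, and all are admissible for it.

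Finally, take a condition $(i,S)$ on the list and an assignment $v$ with $Q_S(v)>0$. Reversing the corresponding coordinate of $v_i$ makes $Q_S(v)$ zero. So (1) fails for $(i,S)$, and every admissible ordering satisfies the condition. QED
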